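# False coverage after arbitrary segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals on data-driven regions have to be widened to account for the selection of these regions. We ask how much widening is needed when the selection rule is arbitrary, regions of every size are permitted, and the miscovered regions may occupy a fraction $\alpha$ of the domain. For a $d$-dimensional array of $N$ observations cut into rectangles, the sharp multiplier $K$ of the standard error satisfies
$$K^2=2\log\log N+(6d-3)\log\log\log N+\log(\omega_d^2/\pi)-2\log\log\tfrac1{1-\alpha}+o(1),$$
where $\omega_d$ is the volume of a central section of the $\ell^1$ ball. The intervals are asymptotically valid for every signal and every i.i.d. noise with finite variance, known or not. We find the whole limiting curve of the worst-case false coverage, and characterize the noise distributions that attain it. As an application, we determine the normalized square variation of partial sums over rectangles up to an additive $o(1)$. This adds two terms to the asymptotics of Lewko and Lewko, already in dimension one.

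MSC 62J15; 62E20, 60G70, 60F05.

## 1. Introduction

Segmentation methods cut a signal or an image into regions and summarize each region by its empirical mean. Since the regions are fitted to the same observations, the textbook confidence intervals for these means can be too short. The PoSI approach of [BBB+13] corrects such intervals without any knowledge of the selection rule.

Bontemps, Bachoc and Neuvial [BBN25] adapted this approach to rectangular regions. Their POSIR intervals have half-width $K\widehat\sigma/\sqrt{|R|}$ and need only a finite noise variance. They cover simultaneously all regions $R$ whose sides exceed a fixed fraction $\delta$ of those of the domain. Smaller regions receive no interval, and including them is costly. With $N$ observations, regions made of one site force $K\gtrsim\sqrt{\log N}$ for Gaussian noise, and a power of $N$ for the Pareto noise simulated in [BBN25].

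Simultaneous coverage makes no use of the fact that the selected regions are disjoint. Indeed, [BBN25] reduce it to models with a single region. In this paper we study a guarantee for which disjointness matters: whatever the segmentation, the regions whose interval misses its target should occupy at most a fraction $\alpha$ of the domain.

A first line of related work concerns the largest standardized sum over all regions [SV95, Kab11], and its scale-penalized versions [DS01, FMS14]. These results address the event that at least one region fails, and require light tails at small scales.

A second line replaces familywise errors by proportions. The false coverage rate was introduced in [BY05]. Error proportions weighted by size appear in spatial testing [PGVW04, BH07], and [LMS16] control the rate of false jumps for a particular segmentation algorithm. These works do not consider the worst case over all segmentations.

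The closest probabilistic work concerns the variation of random paths. Taylor [Tay72] found the exact variation of Brownian motion. Improving on [Qia98], Lewko and Lewko [LL15] proved that the square variation of a random walk of length $N$ is asymptotic to $2\sigma^2N\log\log N$. In dimension one, the leading term $2\log\log N$ of our answer is implicit in these papers. That term does not depend on $\alpha$, so a calibration needs two more.

We obtain these terms in every dimension. The main difficulty is that rectangles of different shapes cross each other, so that a maximal packing cannot be deduced from a covering lemma. We use dyadic rectangles, as in the study of random packings in [CLSW01], and we borrow the idea of containers for independent sets from [KW82, BMS15, ST15]. The containers built here reduce the packing problem to an isodiametric inequality in the space of shapes.

Section 2 defines the criterion and Section 3 states the main results. Section 4 gives the application to square variation. All proofs are in Section 5.

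## 2. Setting and notation

### 2.1 Regions and models

Fix $d\ge1$. We observe
$$Y_i=\mu_i+\varepsilon_i,\qquad i\in\{1,\dots,n\}^d,$$
where $\mu$ is arbitrary and deterministic. The $\varepsilon_i$ are independent copies of a centered variable $\varepsilon$ with variance $\sigma^2\in(0,\infty)$. Put $N=n^d$. We identify the site $i$ with the cube $\prod_j(i_j-1,i_j]$, and the domain with $\Omega=(0,n]^d$.

A *region* is a rectangle $R=\prod_j(a_j,b_j]\subset\Omega$ with integer endpoints. Let $|R|$ be its volume, and let $\mu_R$ and $\widehat\mu_R$ be the averages of $\mu$ and $Y$ over $R$. Following [BBN25], set
$$\mathrm{CI}_R=\Big[\widehat\mu_R\pm K\frac{\widehat\sigma}{\sqrt{|R|}}\Big],\qquad D_R=\frac1{\sigma\sqrt{|R|}}\sum_{i\in R}\varepsilon_i .$$
A *model* is a family of pairwise disjoint regions, and a *segmentation* is a model that covers $\Omega$. Every maximum over $M$ below runs over all models. Any model can be completed into a segmentation, so the maxima in our theorems are also maxima over segmentations.

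### 2.2 False coverage proportion

Define
$$\mathrm{FCP}(M)=\frac1N\sum_{R\in M}|R|\,\mathbf 1\{\mu_R\notin \mathrm{CI}_R\},\qquad F_n(K)=\max_M\frac1N\sum_{R\in M}|R|\,\mathbf 1\{|D_R|>K\}.$$
Then $\max_M\mathrm{FCP}(M)=F_n(K\widehat\sigma/\sigma)$. When $\mu=0$, a maximizing model is a function of $Y$, so some selection procedure attains this worst case.

The weights $|R|$ are needed. Every region belongs to a segmentation with at most $2d+1$ pieces. Hence keeping the unweighted proportion below $1/(2d+1)$ in all segmentations is the same as simultaneous coverage.

### 2.3 Normalizing constants

Let
$$\omega_d=\frac{1}{2^{d-1}(d-1)!}\binom{2d-2}{d-1},$$
so that $\omega_1=\omega_2=1$ and $\omega_3=3/4$. For large $n$, define
$$\kappa_n^2=2\log\log N+(6d-3)\log\log\log N+\log(\omega_d^2/\pi),\qquad \Psi(y)=1-\exp(-e^{-y/2}).$$
We write $\Theta(t)=\mathbb E[\varepsilon^2\mathbf 1\{|\varepsilon|>t\}]$, and we will refer to the condition
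$$\Theta(t)=o(1/\log\log t)\quad\text{as }t\to\infty. \tag{E}$$
It holds whenever $\varepsilon$ has a moment of order larger than two. Einmahl [Ein89] showed that it is the exact condition for the Darling–Erdős theorem [DE56].

## 3. Asymptotics

**Theorem 1 (Worst-case false coverage).** *Fix $y\in\mathbb R$.*

1. *For every noise with finite variance, $F_n\big(\sqrt{\kappa_n^2+y}\big)\le\Psi(y)+o_{\mathbb P}(1)$.*
2. *$F_n\big(\sqrt{\kappa_n^2+y}\big)$ converges in probability to $\Psi(y)$ if and only if (E) holds.*

The limit is deterministic, and heavy tails can only lower the false coverage asymptotically. Solving $\Psi(y)=\alpha$ gives the calibration.

**Theorem 2 (Asymptotic confidence intervals for all segmentations).** *Let $\alpha\in(0,1)$ and*
$$K=\Big(\kappa_n^2-2\log\log\frac1{1-\alpha}\Big)^{1/2}.$$
*Let $\widehat\sigma$ be either $\sigma$ or the empirical standard deviation of $Y$. Then, for every $\eta>0$,*
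$$\sup_{\mu}\ \mathbb P\big(\exists M:\ \mathrm{FCP}(M)>\alpha+\eta\big)\longrightarrow0 .$$
*If (E) holds, and either $\widehat\sigma=\sigma$ or $\mu$ is constant, then $\max_M\mathrm{FCP}(M)\to\alpha$ in probability.*

**Corollary 1 (Coverage at a typical site).** *In the setting of Theorem 2, select a segmentation by any procedure. Draw a site uniformly and independently, and let $\widehat R$ be the selected region containing it. Then*
$$\liminf_{n\to\infty}\ \inf_\mu\ \mathbb P\big(\mu_{\widehat R}\in\mathrm{CI}_{\widehat R}\big)\ge1-\alpha .$$

In the copy number problem of [BBN25], one may call a gain or a loss on each segment whose interval lies above or below a known reference level. By Theorem 2, the wrong calls then cover at most a fraction $\alpha+o_{\mathbb P}(1)$ of the positions, however the segments were found.

**Remark 1.** The constants can be read as follows. Rectangles come in about $(\log N)^d$ dyadic shapes, so a union bound would give the leading term $2d\log\log N$. However, rectangles of equal volume and very different shapes cannot be packed together efficiently. At a given place and volume, only about $\omega_d(\log_2\log N)^{d-1}$ shapes can be used. This is why the leading term does not depend on $d$. It also explains the decomposition $6d-3=(4d-1)+2(d-1)$, in which $4d-1$ comes from the tail of the scan statistic over one shape.

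## 4. Application to the square variation

Consider the largest size-weighted mean of the squared standardized errors,
$$V_n=\max_M\frac1N\sum_{R\in M}|R|D_R^2=\frac1{\sigma^2N}\max_M\sum_{R\in M}\Big(\sum_{i\in R}\varepsilon_i\Big)^2 .$$
For a fixed segmentation this mean has expectation one, so $V_n$ is the worst inflation that selection can cause. For $d=1$ it is the normalized square variation of a random walk. Lewko and Lewko [LL15] proved that $V_n\sim2\log\log n$, almost surely under a moment of order larger than two and in probability under finite variance.

**Theorem 3 (Square variation).** *Suppose that $\mathbb E|\varepsilon|^p<\infty$ for some $p>2$. Then, in every dimension, $V_n-\kappa_n^2\to0$ in probability. In particular, for $d=1$,*
$$V_n=2\log\log n+3\log\log\log n-\log\pi+o_{\mathbb P}(1).$$

**Remark 2.** The function $\Psi$ is the tail of twice a Gumbel variable, yet Euler's constant does not appear in Theorem 3. The reason is that no model is extremal at all thresholds at once. Accepting a large region means giving up all smaller regions inside it. This is an optimal stopping problem across scales, similar to the one for i.i.d. rewards in [KK91].

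## 5. Proofs

Throughout, $\sigma=1$, $n$ is large and $\kappa=\kappa_n$. We put
$$L=\log_2N,\quad m_0=\log_2L,\quad m=\lceil m_0+(5d+2)\log_2m_0\rceil,\quad m_1=(d+1)m .$$
Thus $\kappa^2\sim2\log L$ and $m\sim m_0\asymp\kappa^2$. The positive constants $c,C$ may depend on $d$, on the noise distribution and on parameters declared fixed.

### 5.1 Tools

We first recall two results. Let $W$ be Gaussian white noise on $\mathbb R^d$. Parametrize nondegenerate real rectangles by their endpoints $(a,b)$, and put $d\nu=|R|^{-2}\,da\,db$. Let $\varphi$ be the standard normal density.

**Theorem A** ([Kab11, Proposition 1]). *If $\mathcal J$ is a compact set of rectangles with positive Jordan measure, then, as $u\to\infty$,*
$$\mathbb P\Big(\sup_{R\in\mathcal J}W(R)/\sqrt{|R|}>u\Big)\sim4^{-d}\nu(\mathcal J)\,u^{4d-1}\varphi(u).$$

**Theorem B** ([Zai87], in the form of [BM06, (1.1)]). *Let $S$ be a sum of independent centered variables bounded by $b$, and let $u>0$. Then $S$ can be coupled with a centered Gaussian variable $S'$ of the same variance so that $\mathbb P(|S-S'|>u)\le Ce^{-cu/b}$, with universal constants.*

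With $|W(R)|$ in place of $W(R)$, the asymptotic in Theorem A is doubled. Indeed, if both signs exceed $u$, a difference of two standardized values exceeds $2u$. These differences have variance at most $2$, so Borell's inequality bounds this probability by $e^{-(1-o(1))u^2}$.

Accordingly, let $\psi(y)=2\cdot4^{-d}u^{4d-1}\varphi(u)$ with $u=\sqrt{\kappa^2+y}$. The definition of $\kappa$ gives
$$(\log2)^d\,\omega_d\,m_0^{d-1}L\,\psi(y)=(1+o(1))\,(1+y/\kappa^2)^{2d-1/2}e^{-y/2}, \tag{1}$$
where the $o(1)$ does not depend on $y$.

We also need maximal inequalities. Let $\xi_i$ be independent centered variables indexed by a lattice rectangle, with total variance at most $w$. Let $T$ be the maximum of $|\sum_{i\in R}\xi_i|$ over subrectangles $R$. Then
$$\mathbb ET^2\le Cw,\qquad\text{and}\qquad\mathbb P(T>u)\le Ce^{-c\min(u^2/w,\,u/b)}\quad\text{if all }|\xi_i|\le b. \tag{2}$$
To see this, write each sum as a signed combination of $2^d$ anchored sums $S_t$. Cairoli's inequality $\mathbb E\max_tX_t^2\le4^d\max_t\mathbb EX_t^2$ for nonnegative orthosubmartingales [Kho02, Chapter 1] applies to $|S_t|$ and to $e^{\pm\lambda S_t}$, and Chernoff's bound concludes. For $W$ on a rectangle of volume $w$, the tail bound holds with exponent $-cu^2/w$.

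### 5.2 Packing marked regions

For $x\in\mathbb Z^d$, an *$x$-box* is a set $\prod_j(i_j2^{x_j},(i_j+1)2^{x_j}]$ with $i\in\mathbb Z^d$. We call $x$ its *shape* and $\ell(x)=\sum_jx_j$ its *level*. The *core* of a rectangle $R=\prod_j(a_j,b_j]$ is the box $Q\subset R$ given by
$$2^{x_j+1}\le b_j-a_j<2^{x_j+2},\qquad i_j=\lceil a_j2^{-x_j}\rceil .$$
The level of $R$ is that of its core.

Consider the coordinatewise affine map that sends $Q$ to $(0,1]^d$. It sends every rectangle with core $Q$ into
$$\mathcal I=\{-1\le a_j\le0,\ 2\le b_j-a_j\le4\ \text{ for all }j\},\qquad\text{and}\qquad\int_{\mathcal I}|R|\,d\nu=(\log2)^d .$$
Such a rectangle has volume between $|Q|$ and $4^d|Q|$. It lies in $Q^*$, the preimage of $(-1,4]^d$. For $\mathcal J\subset\mathcal I$, let $\mathcal J(Q)$ be the set of regions with core $Q$ whose image belongs to $\mathcal J$.

Let $J=\lfloor\log_2n\rfloor$ and $\bar\Omega=(0,2^{J+1}]^d$. Cores of regions have shapes in $\mathcal X=\{-1,\dots,J\}^d$. Let $\mathcal X_k$ be the set of such shapes with level $k$. Sums over $k$ run over the integers of $[-d,L]$.

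The first lemma is deterministic. It encloses disjoint boxes in containers that take few values and overlap little.

**Lemma 1.** *Fix $k$. To each $x\in\mathcal X_k$ and each union $S_x\subset\bar\Omega$ of $x$-boxes, one can associate unions of $x$-boxes $S_x\subset B_x\subset A_x\subset\bar\Omega$ with the following properties.*

1. *For fixed $x$, the set $A_x$ takes at most $\exp(Cm^{d-1}2^{-m_1-k}N)$ values. Given $A_x$, the set $B_x$ takes at most $\exp(Cm^{4d-1}2^{-m-k}|A_x|)$ values.*
2. *If the sets $S_x$, $x\in\mathcal X_k$, are pairwise disjoint, then for every measurable $G\subset\bar\Omega$,*
$$\sum_x|A_x|\le Cm^{d-1}N,\qquad\sum_x|B_x\cap G|\le\omega_dm^{d-1}|G|+Cm^{d-2}N .$$

*Proof.* For $z\ge x$, let $H_{x,z}$ be the union of the $z$-boxes that meet $S_x$. Let $\mathcal U_r(x)=\{z\in\mathcal X_{k+r}:z\ge x\}$, which has at most $(r+1)^{d-1}$ elements. Set
$$A_x=\bar\Omega\cap\bigcap_{z\in\mathcal U_{m_1}(x)}H_{x,z}.$$
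Let $\theta=m^{-3d}$. Call a box $P$ with shape in $\mathcal U_m(x)$ *dense* if $|P\cap A_x|\ge\theta|P|$. We obtain $B_x$ from $A_x$ by removing every dense box that misses $S_x$.

For each $z\in\mathcal U_{m_1}(x)$, the set $H_{x,z}$ is specified by $|\bar\Omega|2^{-k-m_1}$ bits. For each $z\in\mathcal U_m(x)$, the set $A_x$ determines the dense $z$-boxes, and there are at most $|A_x|/(\theta2^{k+m})$ of them. One bit per dense box specifies $B_x$. This proves the first property.

On $\mathcal X_k$, use the distance $\rho(x,x')=\frac12\|x-x'\|_1=\ell(x\vee x')-k$. We claim that
$$\text{a subset of $\mathcal X_k$ with $\rho$-diameter at most $r$ has at most $\omega_d(r+C)^{d-1}$ elements.} \tag{3}$$
This is trivial for $d=1$. For $d\ge2$, measure volume in the hyperplane $\{\sum_jv_j=0\}$ through the first $d-1$ coordinates. Splitting according to the number $j$ of positive coordinates and their sum $t$, the set $\{\|v\|_1\le1\}$ has volume
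$$\sum_{j=1}^{d-1}\binom dj\int_0^{1/2}\frac{t^{d-2}\,dt}{(j-1)!\,(d-j-1)!}=\omega_d ,$$
by Vandermonde's identity. Translate the given subset to this hyperplane and attach a unit cube to each of its points. The resulting set $\Sigma$ satisfies $(\Sigma-\Sigma)/2\subset\{\|v\|_1\le r+C\}$. The Brunn–Minkowski inequality gives $|\Sigma|\le|(\Sigma-\Sigma)/2|$, which proves (3).

Now let the $S_x$ be disjoint, and let $x\ne x'$. Inside an $(x\vee x')$-box, a union of $x$-boxes depends only on the coordinates with $x_j<x'_j$. A union of $x'$-boxes depends only on those with $x'_j<x_j$. Two such unions are therefore independent under the uniform distribution on that box. In particular they meet if both are nonempty, so that
$$H_{x,z}\cap H_{x',z'}=\emptyset\qquad\text{whenever }x\le z\le x\vee x'\text{ and }x'\le z'\le x\vee x'. \tag{4}$$

If $\rho(x,x')\ge m_1$, we may take $z\in\mathcal U_{m_1}(x)$ and $z'\in\mathcal U_{m_1}(x')$ in (4), and we get $A_x\cap A_{x'}=\emptyset$. By (3), each point lies in at most $Cm^{d-1}$ of the sets $A_x$. This gives the first inequality.

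If $m\le\rho(x,x')<m_1$, take $z\in\mathcal U_m(x)$ and $z'\in\mathcal U_m(x')$ in (4). A point of $B_x\setminus H_{x,z}$ lies in $A_x$ and in a $z$-box that is not dense. So this set has density at most $\theta$ in every $z$-box, hence in every $(x\vee x')$-box. By the independence above, it meets $A_{x'}$ in a volume of at most $\theta|A_{x'}|$. Together with the symmetric bound and (4), this yields
$$|B_x\cap B_{x'}|\le\theta(|A_x|+|A_{x'}|).$$
Each shape belongs to at most $Cm^{d-1}$ such pairs. The union of these intersections therefore has volume at most $C\theta m^{2d-2}N$. On this union, the $B_x$ overlap at most $Cm^{d-1}$ times. Outside it, they overlap at most $\omega_d(m+C)^{d-1}$ times by (3). Integrating over $G$ gives the second inequality. ∎

Suppose now that each region is *marked* or not, according to a rule that depends only on the noise inside it. Let $X_Q$ be the largest value of $|R|/|Q|$ among marked regions with core $Q$, or $0$ if there is none. For a model $M$, define:

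- $f_k(M)$, the fraction of $\Omega$ covered by the marked regions of $M$ of level $k$;
- $r_k(M)$, the fraction of $\Omega$ left free by all regions of $M$ of level larger than $k$.

**Lemma 2.** *If $\mathbb EX_Q\le q_k$ for all boxes $Q$ of level $k$, then*
$$\mathbb E\max_M\sum_k\big(f_k(M)-\omega_dm^{d-1}q_k\,r_k(M)\big)_+\le C\Big(m^{d-2}\sum_kq_k+m^d\max_kq_k+m^{-2}\Big).$$

*Proof.* At most $Cm^d$ shapes have level larger than $L-m_1$. By a first moment bound, they contribute at most $Cm^d\max_kq_k$. So let $k\le L-m_1$.

The boxes of a given shape split into $5^d$ classes, in each of which the sets $Q^*$ are disjoint and the $X_Q$ are independent. We apply Hölder's inequality across classes, and the bound $e^v\le1+(1+1/m)v$ on $[0,1/m]$. For a deterministic set $\mathcal Q$ of boxes of one shape in $\mathcal X_k$, Chernoff's bound with parameter $1/(20^dm)$ then gives
$$\mathbb P\Big(\sum_{Q\in\mathcal Q}X_Q>(1+1/m)\,q_k\,\#\mathcal Q+20^dm\,t\Big)\le e^{-t}. \tag{5}$$

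Given $M$, let $S_x$ be the union of the cores of shape $x$ of its regions. Let $G$ be the part of $\Omega$ left free by its regions of level larger than $k+m_1$. Then $|G|=Nr_{k+m_1}(M)$, and
$$Nf_k(M)\le2^k\sum_{x\in\mathcal X_k}\ \sum_{x\text{-boxes }Q\subset B_x\cap G}X_Q .$$
The set $G$ is determined by at most $2^{-m_1-k}N$ regions, each chosen among at most $N^2$. Hence it takes at most $\exp(CL2^{-m_1-k}N)$ values.

For each $x$, apply (5) to every possible value of $(A_x,B_x,G)$, with
$$t=CL2^{-m_1-k}N+Cm^{4d-1}2^{-m-k}|A_x| .$$
Take $C$ large and recall that $2^{-m_1-k}N\ge1$. By Lemma 1, summing first over $B_x$ given $A_x$, the total failure probability is at most $e^{-L}$ for each $x$.

Now sum over the at most $CL^{d-1}$ shapes of level $k$, using Lemma 1 and $L^d2^{-m_1}\le2^{-m}$. Outside an event of probability $CL^de^{-L}$, all $M$ and all $k\le L-m_1$ satisfy
$$f_k(M)\le q_k\big(\omega_dm^{d-1}r_{k+m_1}(M)+Cm^{d-2}\big)+Cm^{5d}2^{-m}.$$
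Finally sum over $k$, using $\sum_k(r_{k+m_1}-r_k)\le m_1$ and $Lm^{5d}2^{-m}\le Cm^{-2}$. On the exceptional event, use $\sum_kf_k\le1$. ∎

### 5.3 Reduction to Gaussian noise

Let $\Gamma=8d+6$, $\tau_k=2^{k/2}\kappa^{-\Gamma}$ and $s^2=1-\Theta(\tau_L)$. Then $s\le1$ and $s\to1$. Define
$$\zeta_i^{(k)}=s^{-1}\big(\varepsilon_i\mathbf 1\{|\varepsilon_i|\le\tau_k\}-\mathbb E[\varepsilon\mathbf 1\{|\varepsilon|\le\tau_k\}]\big).$$
These variables are bounded by $3\tau_k$, and their variance $s_k^2$ lies in $[1-2\Theta(\tau_k),1]$. Under (E), both $s$ and $s_k$ equal $1-o(\kappa^{-2})$, uniformly in $k\ge\sqrt L$. For a region $R$ of level $k$, put
$$\widetilde D_R=|R|^{-1/2}\sum_{i\in R}\zeta_i^{(k)},\qquad Z_R=\widetilde D_R^2-\kappa^2 .$$

**Lemma 3.** *Call $R$ defective if $\max(|D_R|,|\widetilde D_R|)>\kappa/2$ and $|D_R-s\widetilde D_R|>\kappa^{-2}$. The largest total volume of disjoint defective regions is $o_{\mathbb P}(N)$.*

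*Proof.* Call a region of level $k$ *tame* if all its sites satisfy $\varepsilon_i^2\le\kappa2^k$. Any other region contains a site with $|R|\le4^d\varepsilon_i^2/\kappa$. Disjoint regions that are not tame thus have total volume at most $4^d\sum_i\varepsilon_i^2/\kappa=o_{\mathbb P}(N)$.

Mark the tame defective regions. Let $Q$ have level $k$. Let $E$ be the event that some tame region with core $Q$ has $\max(|D_R|,|\widetilde D_R|)>\kappa/2$.

On tame regions, $\varepsilon_i$ may be replaced by $\varepsilon_i\mathbf 1\{\varepsilon_i^2\le\kappa2^k\}$, whose mean is at most $(\kappa2^k)^{-1/2}$ in absolute value. Centering these variables and deleting one site changes each sum by at most $C\sqrt{\kappa2^k}$. The same holds for $\zeta^{(k)}$. By (2) with $u=\kappa2^{k/2}/4$,
$$\mathbb P(E\mid\varepsilon_i)\le Ce^{-c\sqrt\kappa}\qquad\text{for every site }i. \tag{6}$$

Let $\beta_k=2^{k/2}\,\mathbb E[|\varepsilon|\mathbf 1\{|\varepsilon|>\tau_k\}]$. Summing a geometric series under the expectation gives $\sum_k\beta_k\le C\kappa^\Gamma$. If all sites of $R$ satisfy $|\varepsilon_i|\le\tau_k$, then $|D_R-s\widetilde D_R|\le2^d\beta_k$. There are thus two cases:

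- either $\beta_k>2^{-d}\kappa^{-2}$;
- or every defective region with core $Q$ contains a site with $|\varepsilon_i|>\tau_k$. The expected number of such sites in $Q^*$ is at most $5^d\kappa^\Gamma\beta_k$.

In both cases (6) gives $\mathbb EX_Q\le q_k:=C\kappa^\Gamma\beta_ke^{-c\sqrt\kappa}$. Since $m^d\sum_kq_k\to0$, Lemma 2 concludes. ∎

**Lemma 4.** *Fix $C_0>0$ and a compact Jordan measurable set $\mathcal J\subset\mathcal I$. Let $E_Q(y)$ be the event that $Z_R>y$ for some $R\in\mathcal J(Q)$. The following hold uniformly in the boxes and in $y\in[-\kappa,C_0\kappa^2]$.*

1. *$\mathbb P(E_Q(y))\le(\nu(\mathcal J)+o(1))\,\psi(y)$.*
2. *This is an equality if (E) holds, $Q^*\subset\Omega$, and the shape of $Q$ satisfies $\min_jx_j\ge\sqrt L$.*
3. *Let $\varrho\in[0,1]$. If $|R\cap R'|\le\varrho\sqrt{|R||R'|}$ for all $R\in\mathcal J(Q)$ and $R'\in\mathcal J(Q')$, then*
$$\mathbb P(E_Q(y)\cap E_{Q'}(y))\le L^{-2/(1+\varrho)+o(1)} .$$

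*Proof.* Let $Q$ have level $k$, and put $u_0=2^{k/2}\kappa^{-2}$. The sites contained in $Q^*$ form a lattice rectangle, with sides $l_j$ say. Put on it a grid with meshes $\lceil l_j\kappa^{-8}\rceil$, starting from its lower corner. For a region $R$ with core $Q$, let $R^\circ$ be obtained by rounding all endpoints down to this grid.

Changing one endpoint at a time, we write $\mathbf 1_R-\mathbf 1_{R^\circ}$ as a signed sum of $2d$ indicators of rectangles. Each of these lies in one of at most $C\kappa^8$ fixed slabs of volume at most $C2^k\kappa^{-8}$. By (2), outside an event of probability $C\kappa^8e^{-c\kappa^4}$, the sums of $\zeta^{(k)}$ over $R$ and $R^\circ$ differ by at most $2du_0$ for all such $R$. The same is true of $W$.

The grid has at most $\kappa^{8d}$ full cells. Apply Theorem B independently in each cell, with tolerance $u_0\kappa^{-8d}$. By the choice of $\Gamma$, each coupling fails with probability at most $Ce^{-c\kappa^4}$. The Gaussian variables can be realized as the values of $s_kW$ on the cells. Thus, with probability at least $1-e^{-\kappa^3}$,
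$$\big|\widetilde D_R-s_kW(R)/\sqrt{|R|}\big|\le C\kappa^{-2}\qquad\text{for all regions $R$ with core $Q$.} \tag{7}$$

The standardized white noise is invariant in law under coordinatewise affine maps. Changing a threshold of order $\kappa$ by $o(1/\kappa)$ changes the asymptotic in Theorem A by a factor $1+o(1)$. Also $e^{-\kappa^3}=o(\psi(y))$. Since $s_k\le1$, the first claim follows from (7), after slightly enlarging $\mathcal J$ if it has measure zero.

For the second claim we may assume $\nu(\mathcal J)>0$. Take a compact Jordan measurable subset $\mathcal J'$ of the interior of $\mathcal J$, with almost the same measure. For large $n$, rounding a rectangle of the preimage of $\mathcal J'$ to integer endpoints gives a member of $\mathcal J(Q)$. Apply the slab argument to slabs of unit thickness. It shows that this rounding changes the standardized white noise by at most $C\kappa^{-2}$ at values of order $\kappa$, outside an event of probability
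$$\sum_jC2^{x_j}\exp(-c\kappa^{-4}2^{x_j})=o(\psi(y)).$$
Since $s_k=1-o(\kappa^{-2})$, Theorem A and (7) give the lower bound $(\nu(\mathcal J')+o(1))\psi(y)$.

For the third claim we only use the rounding to the grids. Outside an event of probability $2e^{-\kappa^3}$, the two exceedances imply $|U|,|U'|\ge\kappa-1$. Here $U,U'$ are the normalized truncated sums over one of at most $\kappa^C$ pairs $(R^\circ,R'^\circ)$. Then $|U\pm U'|\ge2\kappa-2$ for one of the two signs. Each of $U\pm U'$ is a sum of independent centered terms bounded by $C\kappa^{-\Gamma}$, with variance at most $2+2\varrho+o(1)$. Bernstein's inequality bounds the probability by $\exp(-(1-o(1))\kappa^2/(1+\varrho))$, and $\kappa^2\sim2\log L$. ∎

Write $f_k(M,y)$ for $f_k(M)$ when the marked regions are those with $Z_R>y$. Set
$$\Xi(y)=\max_M\sum_k\Big(f_k(M,y)-\frac{e^{-y/2}}L\,r_k(M)\Big)_+ .$$

**Lemma 5.** *For every fixed $y_0$, $\mathbb E\,\Xi(y_0)\to0$ and $\mathbb E\int_{y_0}^\infty\Xi(y)\,dy\to0$.*

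*Proof.* Apply the first claim of Lemma 4 to $\mathcal I\cap\{|R|\ge v\}$, and integrate over $v\in[0,4^d]$. By dominated convergence,
$$\mathbb EX_Q\le(1+o(1))(\log2)^d\psi(y),$$
uniformly in $Q$ and in $y\in[y_0,C_0\kappa^2]$. By Lemma 2 and (1), $\mathbb E\,\Xi(y)\to0$ for each fixed $y$, and $\mathbb E\,\Xi(y)\le Ce^{-y/2}+Cm^{-2}$ on this range. Since $\kappa^2m^{-2}\to0$, the integral over this range tends to zero.

Let $T_Q$ be the maximum of $|\widetilde D_R|$ over regions with core $Q$. The rest of the integral has expectation at most
$$CL^d\sup_Q\mathbb E\big[T_Q^2\mathbf 1\{T_Q^2>C_0\kappa^2\}\big].$$
By (2), $\mathbb P(T_Q>u)\le Ce^{-c\min(u^2,u\kappa^\Gamma)}$. So this bound tends to zero if $C_0$ is large enough. ∎

### 5.4 Construction of an unfavourable model

In this subsection we assume (E) and fix $\eta\in(0,1/4)$. Let
$$\mathcal I_\eta=\{-1+\eta\le a_j\le-\eta,\ \ 2+\eta\le b_j-a_j\le4-\eta\ \text{ for all }j\},\qquad\gamma=\frac{(1-\eta)^{d-1}}{(\log2)^d}\int_{\mathcal I_\eta}|R|\,d\nu .$$
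Note that $\gamma\to1$ as $\eta\to0$. Put
$$h=m^2,\qquad\Delta=dh/L,\qquad t_0=\lceil\kappa^{-3}/\Delta\rceil,\qquad t_1=\lfloor(J-m)/h\rfloor ,$$
so that $t_0\to\infty$ and $t_1\Delta\to1$. A *$t$-cube* is a dyadic cube of side $2^{th}$ contained in $\Omega$.

**Lemma 6.** *Let $t_0\le t\le t_1$ and $|y_t|\le\kappa/2$. Each $t$-cube $P$ contains a random model $M_P$ whose regions have $Z_R>y_t$ and sides at least $2^{(t-1)h+9m}$, with the following property. The variable*
$$U_P(y)=|P|^{-1}\sum_{R\in M_P}|R|\,\mathbf 1\{Z_R>y\}$$
*has a mean $u_t(y)$ that does not depend on $P$. Uniformly in $t$, $y_t$ and $y\in[y_t,\kappa]$,*
$$u_t(y)=(\gamma+o(1))\,\Delta\,e^{-y/2},\qquad\mathbb E|U_P(y)-u_t(y)|\le CL^{-4}.$$

*Proof.* For a shape $x$, let $\bar x=x-(\ell(x)/d)(1,\dots,1)$. We use the shapes satisfying
$$(t-1)h+10m\le\ell(x)/d\le th-10m,\qquad\|\bar x\|_1\le(1-\eta)m_0 .$$
Their coordinates lie in $[(t-1)h+9m,\ th-9m]$, and in particular exceed $\sqrt L$. By the volume computed in Lemma 1, their number is
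$$(1+o(1))(1-\eta)^{d-1}\omega_dm_0^{d-1}L\Delta. \tag{8}$$
Call $Q$ *admissible* if it has such a shape and $Q^*\subset P$. The admissible boxes of each shape fill a fraction $1-o(1)$ of $P$.

For admissible $Q$, let $R_Q$ maximize $Z_R$ over $\mathcal I_\eta(Q)$, with ties broken lexicographically. Call $Q$ a *candidate* if $Z_{R_Q}>y_t$. A *rival* of $Q$ is an admissible box $Q'\ne Q$, of level at least that of $Q$, such that $Q^*\cap Q'^*\ne\emptyset$. We put $R_Q$ in $M_P$ if $Q$ is a candidate and none of its rivals is. These regions are pairwise disjoint.

Consider the event $\{Z_{R_Q}>y,\ |R_Q|>v|Q|\}$. It implies an exceedance of $y$ in $\mathcal I_\eta\cap\{|R|\ge v\}$. It is implied by an exceedance in $\mathcal I_\eta$ together with none in $\mathcal I_\eta\cap\{|R|\le v\}$. Applying Lemma 4 to these three sets and integrating over $v$, we get
$$\mathbb E\big[|R_Q|\mathbf 1\{Z_{R_Q}>y\}\big]=(1+o(1))\,|Q|\,\psi(y)\int_{\mathcal I_\eta}|R|\,d\nu .$$
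With (8) and (1), this gives the stated mean if rivals are ignored. Since $\psi(y)=L^{-1+o(1)}$, it remains to show that
$$\sum_{Q'\text{ rival of }Q}\mathbb P(Q\text{ and }Q'\text{ are candidates})\le L^{-1-c}. \tag{9}$$

Let $x,x'$ be the shapes of $Q,Q'$. Since $\ell(x')\ge\ell(x)$,
$$\sum_j(x_j-x_j')_+\le\tfrac12\|\bar x-\bar x'\|_1\le(1-\eta)m_0 .$$
Hence $Q$ has at most $CL^{1-\eta}$ rivals of each shape, and at most $L^{1-\eta+o(1)}$ in all.

Rectangles with cores $Q,Q'$ satisfy $|R\cap R'|\le C2^{-\|x-x'\|_1/2}\sqrt{|R||R'|}$. If $\|x-x'\|_1$ exceeds a constant depending on $\eta$, the third claim of Lemma 4 therefore applies with $\varrho=\eta/4$. These rivals contribute at most $L^{-1-\eta/2+o(1)}$ to (9).

The other rivals are bounded in number. After mapping $Q$ to $(0,1]^d$, they have finitely many possible positions. The copies of $\mathcal I_\eta$ attached to $Q$ and $Q'$ are compact, and they are disjoint because a rectangle has only one core. So Lemma 4 applies with a fixed $\varrho<1$. This proves (9).

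Finally, cut $P$ into $2^{9dm}$ cubes of side $2^{th-9m}$, and group the regions of $M_P$ according to the cube containing their core. By disjointness, each group contributes at most $C2^{-9dm}$ to $U_P(y)$. Each contribution is independent of all but a bounded number of the others. Hence $\operatorname{Var}U_P(y)\le C2^{-9dm}\le CL^{-9}$. ∎

Given thresholds $(y_t)$, we now fill the domain from large scales to small ones. Let $G_{t_1}$ be the union of all $t_1$-cubes. For $t=t_1,\dots,t_0$:

- let $M_t$ be the union of the models $M_P$ over the $t$-cubes $P\subset G_t$;
- let $G_{t-1}$ be the union of the $(t-1)$-cubes of $G_t$ that meet no region of $M_t$.

Then $M^\star=\bigcup_tM_t$ is a model. Define deterministic numbers by
$$g_{t_1}=|G_{t_1}|/N=1-O(1/L),\qquad g_{t-1}=(1-u_t(y_t))\,g_t .$$

The $(t-1)$-cubes that meet a region $R\in M_t$ have total volume at most $(1+CL^{-9})|R|$. Moreover, $\big|\sum_{P\subset G_t}|P|(U_P(y)-u_t(y))\big|$ is at most the sum of $|P|\,|U_P(y)-u_t(y)|$ over *all* $t$-cubes. Its mean is thus at most $CNL^{-4}$, and no independence between the steps is needed.

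By induction over the at most $L$ steps, $\mathbb E\big||G_t|/N-g_t\big|\le CL^{-3}$. Consequently,
$$\mathbb E\Big|\frac1N\sum_{R\in M_t}|R|\mathbf 1\{Z_R>y\}-g_tu_t(y)\Big|\le CL^{-3},\qquad y_t\le y\le\kappa. \tag{10}$$
Taking $y=y_t$ and summing over $t$ gives
$$\frac1N\sum_{R\in M^\star}|R|=1-g_{t_0-1}+O_{\mathbb P}(1/L). \tag{11}$$

### 5.5 Proofs of the main results

*Proof of Theorem 1.* Let $\widetilde F(y)=\max_M\sum_kf_k(M,y)$. Choose a maximizing model all of whose regions have $Z_R>y$. For this model $f_k=r_k-r_{k-1}$, so
$$r_{k-1}\ge(1-e^{-y/2}/L)\,r_k-\xi_k,\qquad\text{with }\xi_k\ge0\text{ and }\sum_k\xi_k\le\Xi(y).$$
Iterating from $r_{\lfloor L\rfloor}=1$ and using Lemma 5, we obtain
$$\widetilde F(y)=1-r_{-d-1}\le1-(1-e^{-y/2}/L)^{L+d+1}+\Xi(y)=\Psi(y)+o_{\mathbb P}(1).$$

By Lemma 3, for fixed $y'<y<y''$,
$$\widetilde F(y'')-o_{\mathbb P}(1)\le F_n\big(s\sqrt{\kappa^2+y}\big)\le\widetilde F(y')+o_{\mathbb P}(1). \tag{12}$$
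Since $\Psi$ is continuous, it follows that
$$F_n\big(s\sqrt{\kappa^2+y}\big)\le\Psi(y)+o_{\mathbb P}(1). \tag{13}$$
The first claim follows, because $s\le1$ and $F_n$ is nonincreasing.

Assume (E), and take $y_t=y$ for all $t$ in Section 5.4. Then $g_{t_0-1}\to\exp(-\gamma e^{-y/2})$. Using (11) and letting $\eta\to0$, we get $\widetilde F(y)\to\Psi(y)$ in probability for every $y$. Since $(1-s^2)\kappa^2\to0$, (12) gives the stated convergence.

Suppose that (E) fails. There are $v_j\to\infty$ with $\Theta(v_j)\log\log v_j\ge c$. For each $j$, take the largest $n$ such that $\tau_L\le v_j$. Along this subsequence $\log\log N\sim\log\log v_j$, so $(1-s^2)\kappa^2\ge c$ eventually. Hence $\kappa^2+y\ge s^2(\kappa^2+y+c/2)$ eventually. By (13), $F_n(\sqrt{\kappa^2+y})\le\Psi(y+c/2)+o_{\mathbb P}(1)$ along the subsequence. This rules out convergence to $\Psi(y)$. ∎

*Proof of Theorem 2.* We have $K^2=\kappa^2+y_\alpha$ with $\Psi(y_\alpha)=\alpha$. The case $\widehat\sigma=\sigma$ is thus Theorem 1.

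Let $\widehat\sigma^2$ be the empirical variance, and let $\Pi$ be the orthogonal projection onto the span of $\mu$ and the constant vector. Then
$$(N-1)\widehat\sigma^2\ge\|Y-\Pi Y\|^2=\sum_i\varepsilon_i^2-\|\Pi(\varepsilon_i)_i\|^2 ,$$
and the last term has mean at most $2$. The average of the variables $\varepsilon_i^2\mathbf 1\{|\varepsilon_i|\le\tau_L\}$ has mean $s^2$ and variance at most $\tau_L^2/N=\kappa^{-2\Gamma}$. Therefore $\widehat\sigma^2\ge s^2-o_{\mathbb P}(\kappa^{-2})$, uniformly in $\mu$.

For any $y<y_\alpha$, we thus have $K\widehat\sigma\ge s\sqrt{\kappa^2+y}$ with probability tending to one, uniformly in $\mu$. The function $F_n$ does not depend on $\mu$, so (13) proves the first claim.

If $\mu$ is constant, then $(N-1)\widehat\sigma^2\le\sum_i\varepsilon_i^2$. Under (E), the average of the variables $\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>\tau_L\}$ has mean $o(\kappa^{-2})$. Hence $\widehat\sigma^2=1+o_{\mathbb P}(\kappa^{-2})$, and Theorem 1 gives the second claim. ∎

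*Proof of Corollary 1.* The probability of miscoverage is the expected FCP of the selected segmentation. Since $\mathrm{FCP}\le1$, Theorem 2 concludes. ∎

*Proof of Theorem 3.* We first dispose of the truncation. Let $\widehat D_R=\widetilde D_R$ if $R$ has level at least $\kappa$, and $\widehat D_R=D_R$ otherwise. Define $\widehat V_n$ from $\widehat D$ as $V_n$ is defined from $D$.

The variables $\varepsilon_i-\zeta_i^{(k)}$ are centered, with variance at most $C\Theta(\tau_k)\le C\tau_k^{2-p}$. There are at most $(k+2d)^{d-1}$ shapes of level $k$, and disjoint regions have distinct cores. Summing (2) over cores gives
$$\mathbb E\max_M\frac1N\sum_{R\in M}|R|(D_R-\widehat D_R)^2\le C\sum_{k\ge\kappa}k^{d-1}\tau_k^{2-p}\le e^{-c\kappa}.$$
By the triangle inequality, $V_n^{1/2}-\widehat V_n^{1/2}=o_{\mathbb P}(1/\kappa)$. It therefore suffices to show that $\widehat V_n-\kappa^2\to0$ in probability.

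Next consider a level $k<\kappa$. Split $\varepsilon_i$ into its centered parts below and above $\sqrt{\kappa2^k}$ in absolute value, and write $D_R=D'_R+D''_R$ accordingly. Then
$$D_R^2\mathbf 1\{|D_R|>\kappa/2\}\le4D_R'^2\mathbf 1\{|D_R'|>\kappa/4\}+4D_R''^2 .$$
Applying both parts of (2), we find
$$\mathbb E\max_M\frac1N\sum_{\substack{R\in M\\ \text{level}<\kappa}}|R|D_R^2\mathbf 1\{|D_R|>\kappa/2\}\le C\sum_{k<\kappa}(k+2d)^{d-1}\big(e^{-c\sqrt\kappa}+(\kappa2^k)^{1-p/2}\big)\to0. \tag{14}$$

*Upper bound.* Fix $\eta>0$. Put $y_0=2\log\eta$ and $\pi_k=2\log(\eta+(k+d+1)/L)$, so that $\pi_{-d-1}=y_0$. A region of level $k$ satisfies
$$(Z_R-y_0)_+\le\pi_k-y_0+\int_{\pi_k}^\infty\mathbf 1\{Z_R>y\}\,dy .$$
Hence, for every model,
$$\frac1N\sum_{R\in M}|R|(Z_R-y_0)_+\le\sum_k\Big[(\pi_k-y_0)(r_k-r_{k-1})+\frac{2e^{-\pi_k/2}}L\,r_k\Big]+\int_{y_0}^\infty\Xi(y)\,dy .$$
By concavity, $2e^{-\pi_k/2}/L\le\pi_k-\pi_{k-1}\le2/(\eta L)$. The bracket is therefore at most
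$$(\pi_k-y_0)r_k-(\pi_{k-1}-y_0)r_{k-1}+\frac2{\eta L}(r_k-r_{k-1}).$$
These terms telescope, and their sum is at most $2\log(1+\eta)-y_0+o(1)$.

For a region of level at least $\kappa$, we have $\widehat D_R^2\le\kappa^2+y_0+(Z_R-y_0)_+$. For the other regions, $\widehat D_R^2\le\kappa^2+y_0+D_R^2\mathbf 1\{|D_R|>\kappa/2\}$. Lemma 5 and (14) now give
$$\widehat V_n\le\kappa^2+2\log(1+\eta)+o_{\mathbb P}(1).$$

*Lower bound.* Condition (E) holds. Take $y_t=2\log(\gamma t\Delta)$ in Section 5.4, which is allowed since $|y_t|=O(\log\kappa)$. All regions of $M^\star$ have level at least $\kappa$. Lemma 6 gives, uniformly in $t$,
$$u_t(y_t)=\frac{1+o(1)}t,\qquad\int_{y_t}^\kappa u_t(y)\,dy=\frac{2+o(1)}t,\qquad g_t=(1+o(1))(t\Delta)^{1+o(1)} .$$
In particular $g_{t_0-1}=\kappa^{-3+o(1)}$. By (11), $M^\star$ covers a fraction $1-o_{\mathbb P}(\kappa^{-2})$ of the domain.

For $R\in M_t$ we have $Z_R\ge y_t+\int_{y_t}^\kappa\mathbf 1\{Z_R>y\}\,dy$. By (10),
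$$\frac1N\sum_{R\in M^\star}|R|Z_R\ge\sum_{t=t_0}^{t_1}g_t\Big(y_tu_t(y_t)+\int_{y_t}^\kappa u_t(y)\,dy\Big)-o_{\mathbb P}(1).$$
The sum on the right is a Riemann sum in $v=t\Delta$, with terms dominated by $C\Delta v^{-1/2}$. It converges to
$$\int_0^1\big(2\log(\gamma v)+2\big)\,dv=2\log\gamma .$$
Hence $\widehat V_n\ge\kappa^2+2\log\gamma-o_{\mathbb P}(1)$. Letting $\eta\to0$ in both bounds completes the proof. ∎

## 6. Conclusion

Allowing a fraction $\alpha$ of the domain to be miscovered removes the minimal region size from post-region-selection inference, at no cost in moment assumptions. The required multiplier is of order $\sqrt{2\log\log N}$ in every dimension, and Theorem 1 determines it at the precision at which $\alpha$ becomes visible.

This guarantee complements that of [BBN25]. It concerns a segmentation as a whole, and says nothing about one small region singled out afterwards. If only regions of fixed relative size matter, the bounded POSIR constant is eventually smaller. Our results are also asymptotic on an iterated-logarithm scale, and we make no claim on their accuracy at moderate sample sizes.

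Finite-sample calibration is thus a natural next step. In dimension one, $F_n(K)$ can be computed by dynamic programming, so its Gaussian quantiles can be simulated. Another question is whether restricting to tree-structured segmentations lowers the constant $\omega_d$.
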